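# The Price of Order: Nearly Tight Value-Query Bounds for Submodular Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sequence model of Mitrovic, Feldman, Krause and Karbasi, the value of a sequence is a monotone submodular function of the hyperedges it traverses in order. Their greedy algorithm loses a factor $O(r\Delta)$, where $r$ is the largest edge size and $\Delta$ is the smaller of the maximum in-degree and out-degree. We determine how far this can be improved with polynomially many value queries and unrestricted computation. For all $r,\Delta\ge2$, the best factor is $(\Delta+\sqrt{r\Delta})^{1\pm o(1)}$, and it is $\Theta(\Delta)$ when $r\le\Delta$. In particular, their guarantee for graphs is optimal up to a constant, even on acyclic graphs. The lower bounds need no complexity assumption. They rest on an extension of the Balcan–Harvey construction that controls higher-order intersections by inclusion–exclusion.

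## 1 Introduction

### 1.1 Preliminaries and Related Work

A set function $h$ is **submodular** if $h(A)+h(B)\ge h(A\cup B)+h(A\cap B)$ for all $A,B$. It is **monotone** if $h(A)\le h(B)$ whenever $A\subseteq B$. An algorithm accesses $h$ through **value queries**, each of which returns $h(S)$ for one set $S$.

Tschiatschek et al. (2017) proposed to score a sequence by a submodular function of the edges it induces. They obtained the ratio $1-e^{-1/(2\Delta)}$ on acyclic graphs. Mitrovic et al. (2018) treated general graphs and hypergraphs, and their algorithms Sequence-Greedy and Hyper Sequence-Greedy have ratios approaching $(1-1/e)/(r\Delta+1)$. Mitrovic et al. (2019) improved the numerator to $1$.

Less is known about limits. Mitrovic et al. (2019) exclude constant ratios for unbounded degree under the exponential time hypothesis, by a reduction from Densest $k$-Subgraph. That problem has a known linear objective, so it gives no lower bound on queries. The only query lower bound we know for this model is the barrier $1-1/e$ inherited from sets (Nemhauser and Wolsey, 1978). Qian et al. (2021) state a degree-free ratio of $1-e^{-1/2}$ for acyclic graphs. Theorem 2.1 rules out such a guarantee for the problem as defined here.

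The closest technique to ours is due to Balcan and Harvey (2018). They construct matroids in which each of superpolynomially many nearly disjoint sets can be given either high or low rank. We need this freedom for sets that overlap much more. To obtain it, we combine their idea with a weighted form of the sunflower plucking of Razborov (1985).

Our hard instances use standard tools from probabilistically checkable proofs:

- the line–point test (Arora and Sudan, 2003; Harsha et al., 2024);
- the long code (Bellare et al., 1998), with a test and Fourier decoding modeled on Håstad (1999);
- the conflict graph of Feige et al. (1996);
- random degree reduction (Trevisan, 2001; Lee and Manurangsi, 2024).

### 1.2 Problem Description

Let $H=(V,E)$ be a directed hypergraph on $n$ vertices. Each edge is a nonempty sequence of at most $r$ distinct vertices. For a sequence $\sigma$ of distinct vertices, $E(\sigma)$ is the set of edges that are subsequences of $\sigma$. Given $k$ and a non-negative monotone submodular function $h$ on $E$, we wish to maximize
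$$f(\sigma)=h(E(\sigma))\qquad\text{subject to }|\sigma|\le k.$$
For example, the sequence $(a,b,c,d)$ induces the edge $(a,c,d)$ but not the edge $(b,a,d)$.

An edge counts toward the in-degree of each of its vertices except the first, and toward the out-degree of each except the last. A one-vertex edge counts toward both. We assume that the maximum degrees satisfy $\min\{d_{\rm in},d_{\rm out}\}\le\Delta$.

Algorithms know $H$ and $k$. They may be randomized, may query any set of edges, and are not charged for computation. The approximation ratio is the worst-case quotient of the expected output value by the optimum. In the lower bounds, $r$ and $\Delta$ are fixed while $n$ grows. Logarithms are in base $2$.

### 1.3 Our Contributions

Let $\Gamma(r,\Delta)$ be the infimum of all $\Gamma$ such that polynomially many queries suffice for the ratio $1/\Gamma$. For all $r,\Delta\ge2$, we prove
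$$\frac{\Delta+\sqrt{r\Delta}}{2^{O(\log^{2/3}(r\Delta))}}\;\le\;\Gamma(r,\Delta)\;\le\;40\Delta+10\sqrt{r\Delta}.\tag{1}$$

The two terms have separate causes. The length limit costs $\Delta$, even when all edges agree with one order. Conflicts between orders cost about $\sqrt{r\Delta}$ once $r$ is at least polylogarithmic in $\Delta$, even without a length limit.

The upper bound shows that no query lower bound can be much stronger than ours. The algorithm behind it does not run in polynomial time.

**Paper Organization.** Section 2 states the theorems. Section 3 develops two tools shared by the lower bounds and then proves each theorem in turn.

## 2 Theoretical Results

### 2.1 General Graphs

For $r=2$, only the constant in the guarantee of Sequence-Greedy can be improved.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every $\Delta\ge1$, no algorithm making $n^{o(\log n)}$ queries has a ratio above $C/\Delta$. This holds even on bipartite acyclic graphs with $d_{\rm in}=\Delta$.*

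The hard graph has one dense subgraph for each quadratic polynomial over a finite field. The function $h$ gives high value to just one of them, and each query tests only a few candidates.

### 2.2 Extension to Hypergraphs

Our main lower bound shows that long edges cause a loss through their order alone.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $\Delta\ge2$ and $r\ge\max\{2,\,3200\log^2(r\Delta)\}$. Then no algorithm making $n^{o(\log n)}$ queries has a ratio above*
$$\frac{2^{C\log^{2/3}(r\Delta)}}{\sqrt{r\Delta}}.$$
*This holds even when $k=n$ and both $d_{\rm in}$ and $d_{\rm out}$ are at most $\Delta$.*

Some condition on $r$ is necessary, because a random order has ratio at least $1/r!$ when $k=n$. The next theorem shows that the square root is the correct power.

**Theorem 2.3.** *A randomized algorithm with polynomially many queries and unrestricted computation achieves the ratio $1/(40\Delta+10\sqrt{r\Delta})$. For $k=n$, it achieves $1/(10\sqrt{r\Delta})$.*

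**Remarks:** If $2\le r\le\Delta$, Theorems 2.1 and 2.3 give $\Gamma(r,\Delta)=\Theta(\Delta)$. If $r>\Delta\ge2$, the condition of Theorem 2.2 holds unless $r$ is bounded by an absolute constant. Together, these two cases prove (1).

## 3 Proofs

### 3.1 Submodular Functions with a Hidden Set

Fix a finite family $(E_c)_{c\in\mathcal C}$ of subsets of $E$, an integer $t\ge1$, and numbers $W>0$ and $\beta_c\in(0,1]$. Let $\lambda=2^{21t}$. For $T\subseteq\mathcal C$, define
$$E_T=\bigcap_{c\in T}E_c,\qquad w(T)=W\lambda^{-\binom{|T|}2}\prod_{c\in T}\beta_c,$$
with $E_\varnothing=E$. We think of $w(T)$ as the price of covering $E_T$.

**Lemma 3.1.** *Suppose that*
$$|E_T|\le w(T)/2\quad\text{whenever }t<|T|\le2t.\tag{H1}$$
*Then there are monotone submodular functions $h$ and $(h_c)_{c\in\mathcal C}$ on $E$, vanishing at $\varnothing$, with the following properties.*

*(a) For all $S\subseteq E$ and $J\subseteq\mathcal C$, we have $h(S)\le\sum_{c\in J}W\beta_c+|S\setminus\bigcup_{c\in J}E_c|$.*

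*(b) We have $h_c(S)=|S|$ for all $S\subseteq E_c$, provided that*
$$|E_{T\cup\{c\}}|\le w(T)/2\quad\text{whenever }c\notin T\text{ and }|T|\le t.\tag{H2}$$

*(c) For each $S$, at most $B=2t\lambda^{t^2}(\min_c\beta_c)^{-t}$ indices $c$ satisfy $h_c(S)\ne h(S)$.*

The proof requires some notation. For a function on $\{0,1\}^{\mathcal C}$ with multilinear expansion $\varphi=\sum_Ta_Tz^T$, where $z^T=\prod_{c\in T}z_c$, let
$$\Lambda(\varphi)=\sum_{|T|\le2t}a_Tw(T).$$
This functional is linear. If $\varphi$ takes values in $\{0,1\}$, then $|a_T|\le2^{|T|}$ by Möbius inversion.

For an antichain $\mathcal F$ of subsets of $\mathcal C$, define
$$\varphi_{\mathcal F}=1-\prod_{T\in\mathcal F}(1-z^T),\qquad E_{\mathcal F}=\bigcup_{T\in\mathcal F}E_T,\qquad \operatorname{cost}_S(\mathcal F)=\Lambda(\varphi_{\mathcal F})+|S\setminus E_{\mathcal F}|.$$
Call $\mathcal F$ **$a$-spread** if $\sum_{T\in\mathcal F,\,T\supseteq X}w(T)\le a\,w(X)$ for every $X\subseteq\mathcal C$. Put $L=2^{5t+2}$. We use two classes of antichains:

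- $\mathcal F$ is **admissible** if it is $2$-spread and its members have size at most $t$.
- $\mathcal F$ is **loose** if it is $L$-spread and its members have size at most $2t$.

Finally, the definition of $w$ gives
$$w(X\cup Y)\,w(X\cap Y)=\lambda^{-|X\setminus Y||Y\setminus X|}\,w(X)\,w(Y).\tag{2}$$

The first step shows that inclusion–exclusion on a loose antichain is dominated by its leading terms.

**Lemma 3.2.** *Let $\mathcal F$ be loose. If $|X|\le2t$ and $X$ contains no member of $\mathcal F$, then*
$$\Big|\Lambda\big(z^X(1-\varphi_{\mathcal F})\big)-w(X)+\sum_{T\in\mathcal F,\,T\supsetneq X}w(T)\Big|\le\frac{w(X)}2.$$

*Proof.* Expand $z^X\prod_{T\in\mathcal F}(1-z^T)$. The coefficient of $z^X$ is $1$. Each member $T\supsetneq X$ has coefficient $-1$, since $\mathcal F$ is an antichain. We bound the contribution of all other monomials $z^Y$ with $|Y|\le2t$.

Each such $Y$ is the end of a chain $X=Y_0\subsetneq Y_1\subsetneq\dots\subsetneq Y_j=Y$, where $Y_i=Y_{i-1}\cup T_i$ and $T_i\in\mathcal F$. Call step $i$ *crossing* if $T_i$ and $Y_{i-1}$ are incomparable. Every step after the first is crossing, as otherwise $T_i\supsetneq T_1$. The chain has at least one crossing step, because $Y$ is neither $X$ nor a member above $X$.

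For any $Y'$ with $|Y'|\le2t$, group the members $T$ incomparable with $Y'$ according to $Z=T\cap Y'$. By (2),
$$\sum_{T\text{ incomparable with }Y'}w(Y'\cup T)\le\frac{w(Y')}\lambda\sum_{Z\subseteq Y'}\ \sum_{T\in\mathcal F,\,T\supseteq Z}\frac{w(T)}{w(Z)}\le\epsilon\,w(Y'),\qquad\epsilon=\frac{4^tL}\lambda.$$
The non-crossing first steps have total weight at most $Lw(X)$. Hence the sets $Y$ in question have total weight at most
$$(1+L)(\epsilon+\epsilon^2+\cdots)\,w(X)\le4L\epsilon\,w(X).$$
Their coefficients have absolute value at most $4^t$, and $4^t\cdot4L\epsilon=2^{6-7t}\le1/2$. ∎

Apply Lemma 3.2 to $\mathcal F\setminus\{T\}$ with $X=T$. It shows that deleting a member $T$ from a loose antichain decreases $\Lambda$ by at least $w(T)/2$. Deleting all members in turn yields
$$\Lambda(\varphi_{\mathcal F})\ge\tfrac12\sum_{T\in\mathcal F}w(T).\tag{3}$$

**Lemma 3.3.** *For every loose $\mathcal F$ there is an admissible $\mathcal F'$, using only indices that occur in $\mathcal F$, such that $\operatorname{cost}_S(\mathcal F')\le\operatorname{cost}_S(\mathcal F)$ for all $S$.*

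*Proof.* Suppose that some $X$ violates $2$-spreadness. Then $X$ is strictly contained in a member, so it contains no member. Replace all members above $X$ by $X$ itself.

This adds $z^X(1-\varphi_{\mathcal F})$ to $\varphi_{\mathcal F}$, so $\Lambda$ decreases by Lemma 3.2. The set $E_{\mathcal F}$ does not shrink. The antichain stays loose: for $Y\subseteq X$ the total weight of members containing $Y$ decreases, and for other $Y$ it cannot increase. Since $\varphi_{\mathcal F}$ strictly increases, repeating this step leads to a $2$-spread antichain.

Now delete the members of size greater than $t$. Deleting $T$ saves at least $w(T)/2$ in $\Lambda$. It uncovers at most $|E_T|\le w(T)/2$ elements, by (H1). ∎

*Proof of Lemma 3.1.* Let $h(S)$ be the minimum of $\operatorname{cost}_S(\mathcal F)$ over admissible antichains. Let $h_c(S)$ be the minimum over those in which $c$ does not occur. These functions are monotone. They are non-negative by (3), and the empty antichain shows that they are at most $|S|$.

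For submodularity, let $\mathcal F$ and $\mathcal G$ attain the minimum for $S$ and $S'$. Let $\mathcal U$ consist of the minimal members of $\mathcal F\cup\mathcal G$. Let $\mathcal I$ consist of the minimal sets of the form $T\cup T'$ with $T\in\mathcal F$ and $T'\in\mathcal G$. Then
$$\varphi_{\mathcal U}+\varphi_{\mathcal I}=\varphi_{\mathcal F}+\varphi_{\mathcal G},\qquad E_{\mathcal U}=E_{\mathcal F}\cup E_{\mathcal G},\qquad E_{\mathcal I}=E_{\mathcal F}\cap E_{\mathcal G}.$$
Linearity of $\Lambda$ and an element-by-element count give
$$\operatorname{cost}_{S\cup S'}(\mathcal U)+\operatorname{cost}_{S\cap S'}(\mathcal I)\le\operatorname{cost}_S(\mathcal F)+\operatorname{cost}_{S'}(\mathcal G).$$

By Lemma 3.3, it suffices to show that $\mathcal U$ and $\mathcal I$ are loose. The antichain $\mathcal U$ is $4$-spread. For $\mathcal I$, grouping by intersections and using (2) gives $\sum_{T\in\mathcal F}w(Y\cup T)\le2^{|Y|+1}w(Y)$ for every $Y$, and likewise for $\mathcal G$. So for $|X|\le2t$, the members of $\mathcal I$ containing $X$ have total weight at most
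$$\sum_{T\in\mathcal F}\sum_{T'\in\mathcal G}w(X\cup T\cup T')\le2^{3t+1}2^{2t+1}w(X)=Lw(X).$$
No member contains a larger $X$. Thus $h$ is submodular. No new index was introduced, so the argument also applies to each $h_c$.

The antichain $\{\{c\}\}$ is admissible, so $h(E_c)\le W\beta_c$. Subadditivity now gives (a).

For (b), an admissible $\mathcal F$ avoiding $c$ covers at most $\sum_{T\in\mathcal F}|E_{T\cup\{c\}}|$ elements of $E_c$. By (H2) and (3), this is at most $\Lambda(\varphi_{\mathcal F})$. Hence $\operatorname{cost}_S(\mathcal F)\ge|S|$ for $S\subseteq E_c$.

For (c), fix a minimizer for $h(S)$. Its total weight is at most $2W$, so at most $B$ indices occur in it. Every other index $c$ has $h_c(S)=h(S)$. ∎

**Corollary 3.4.** *Let $E$ be the edge set of an instance, and assume (H1). Suppose that $h(E(\sigma))\le b$ for all feasible $\sigma$. Suppose also that every $c$ in a set $\mathcal P\subseteq\mathcal C$ satisfies (H2) and has a feasible sequence inducing at least $K$ edges of $E_c$. Then an algorithm making $Q$ queries has ratio at most $b/K+(Q+1)B/|\mathcal P|$.*

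*Proof.* Fix the algorithm's random bits and run it on $h$. For all but $(Q+1)B$ indices $c$, the function $h_c$ agrees with $h$ on every query and on the edge set of the output. For such $c\in\mathcal P$, the run on $h_c$ returns a value of at most $b$, while the optimum is at least $K$. Now average over $c\in\mathcal P$ and the random bits. ∎

### 3.2 Decoding to a Short List

Let $q$ be a large prime and $m\ge2$. Let $\mathcal P$ be the set of polynomials of total degree at most $2$ on $\mathbb F_q^m$, so that $|\mathcal P|\ge q^{m^2/2}$. Let $\mathcal L$ be the set of affine lines. The **labels** of a line $\ell$ are the $q^3$ polynomials of degree at most $2$ on $\ell$, and they form the set $\Sigma_\ell$.

Distinct labels agree on at most two points. Distinct members of $\mathcal P$ agree on at most a $2/q$ fraction of the points, and therefore coincide on at most a $2/q$ fraction of the lines. We use the following result.

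**Line–point test** (Harsha et al., 2024, Theorem 1.5, for degree $2$). *There is an absolute constant $\tau\in(0,1]$ with the following property. Let $g:\mathbb F_q^m\to\mathbb F_q$, let $y_\ell\in\Sigma_\ell$ for each line, and let $\varepsilon>(2/q)^\tau$. If $\Pr_{u,\,\ell\ni u}[y_\ell(u)=g(u)]\ge2\varepsilon$, then some $c\in\mathcal P$ agrees with $g$ on at least an $\varepsilon$ fraction of the points.*

A **weighting** $\nu$ gives each line $\ell$ a non-negative measure $\nu_\ell$ on $\Sigma_\ell$ of total mass at most $1$. At each point $u$, it induces the measure
$$\nu_u(a)=\mathbb E_{\ell\ni u}\ \nu_\ell(\{y:y(u)=a\})\qquad(a\in\mathbb F_q).$$
For $J\subseteq\mathcal P$, let $\nu^J$ be obtained from $\nu$ by giving weight zero to all labels $c|_\ell$ with $c\in J$. Put $\delta=q^{-\tau/40}$.

**Lemma 3.5.** *Let $q$ exceed a suitable absolute constant, and let $\delta\le\eta\le1$. Let $\nu$ be a weighting with average mass $\mu=\mathbb E_\ell\,\nu_\ell(\Sigma_\ell)$. Then there is $J\subseteq\mathcal P$ with $|J|\le4\mu/\eta$ such that $\max_a\nu^J_u(a)\le\eta$ for all but a $\delta$ fraction of the points $u$.*

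*Proof.* Write $\mu(c)=\mathbb E_\ell\,\nu_\ell(c|_\ell)$. For $\delta^4\le\zeta\le1$, at most $2\mu/\zeta$ polynomials have $\mu(c)\ge\zeta$. Otherwise, take $j=\lfloor2\mu/\zeta\rfloor+1\le3/\zeta$ of them. Counting pairs that coincide on a line gives
$$j\zeta\le\mu+j^2/q\le\mu+j\zeta/2,$$
which contradicts the choice of $j$.

Let $J=\{c:\mu(c)\ge\eta/2\}$ and $J'=\{c:\mu(c)\ge\delta^4\}$. Then $J\subseteq J'$, $|J|\le4\mu/\eta$ and $|J'|\le2\delta^{-4}$. We exclude three sets of points, each of density at most $\delta/3$.

First, exclude the points where two members of $J'$ agree. Their density is at most $4\delta^{-8}/q\le\delta/3$.

Second, exclude the points $u$ where some $c\in J'$ has $\mathbb E_{\ell\ni u}\,\nu_\ell(c|_\ell)>\mu(c)+\delta/4$. The point–line–point walk stays in place with probability $1/q$ and otherwise moves to a uniformly random other point. Its nontrivial eigenvalues are therefore at most $1/q$. So the average of a $[0,1]$-valued function over the lines through a random point has variance at most $1/q$. By Chebyshev's inequality, the excluded density is at most $32\delta^{-6}/q\le\delta/3$.

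Third, exclude the set $D$ of points $u$ having a value $g(u)$ with $\nu^{J'}_u(g(u))>\delta/4$. Suppose that $D$ has density above $\delta/3$. Extend $g$ so that each $c\in\mathcal P$ agrees with it on at most $2q^{m-1}$ points outside $D$. A random extension works by the Chernoff bound, since $|\mathcal P|e^{-q^{m-1}/3}<1$.

Draw each $y_\ell$ from $\nu_\ell^{J'}$, assigning the missing mass arbitrarily. The expected agreement with $g$ is at least $\delta^2/12$. The line–point test gives a polynomial $c$ that agrees with $g$ on a $\delta^2/24$ fraction of the points. Hence
$$\mathbb E_u\,\nu_u^{J'}(c(u))\ge\Big(\frac{\delta^2}{24}-\frac2q\Big)\frac\delta4\ge\frac{\delta^3}{192}.$$
But the left side is at most $\mathbb E_\ell\,\nu^{J'}_\ell(c|_\ell)+2/q\le\delta^4+2/q$. This is a contradiction for large $q$.

At any remaining point $u$, each value $a$ is taken by at most one member of $J'\setminus J$. Thus $\nu_u^J(a)\le\delta/4+(\eta/2+\delta/4)\le\eta$. ∎

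### 3.3 Proof of Theorem 2.1

We must bound the ratio by $O(1/\Delta)$ on bipartite acyclic graphs. We use Section 3.1 with $t=1$ and $\lambda=2^{21}$. Set
$$\theta=\delta^{1/4},\qquad A=2\Delta^2\lambda/\theta,\qquad\eta=\theta/A,\qquad N=\Delta q^m|\mathcal L|.$$
Fix $q$ so large that Lemma 3.5 applies, $\delta\le\eta$, and $3e\Delta\theta\le\sqrt\theta$. We then let $m$ grow.

The graph has two kinds of vertices:

- **tails** $(u,a,s,i)$, with $u\in\mathbb F_q^m$, $a\in\mathbb F_q$, $s\in[\Delta]$ and $i\in[|\mathcal L|]$;
- **heads** $(\ell,y,j)$, with $\ell\in\mathcal L$, $y\in\Sigma_\ell$ and $j\in[N/|\mathcal L|]$.

Independently for each head $(\ell,y,j)$ and each $s\in[\Delta]$, choose $u\in\ell$ and $i$ uniformly. Add an edge from $(u,y(u),s,i)$ to that head. Then $d_{\rm in}=\Delta$ and $n=(q^3+q)N$. Let $k=2N$.

Take $\mathcal C=\mathcal P\cup\mathcal L$. For $c\in\mathcal P$, let $E_c$ be the edges entering heads of the form $(\ell,c|_\ell,j)$. All $K=\Delta N$ of them are induced by listing the $N$ tails $(u,c(u),s,i)$ and then these $N$ heads. For a line $\ell$, let $E_\ell$ be the edges entering heads over $\ell$. Set
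$$W=2\Delta N,\qquad\beta_c=\frac\theta\Delta,\qquad\beta_\ell=\frac{\Delta\lambda}{\theta|\mathcal L|}.$$
For large $m$, we have $\beta_\ell\le1$.

**Observation 3.6.** *Condition (H1) holds, and (H2) holds for all $c\in\mathcal P$.*

*Proof.* Distinct lines have disjoint edge sets. A polynomial and a line satisfy $|E_c\cap E_\ell|=\Delta N/|\mathcal L|=w(\{c,\ell\})/2$. For distinct polynomials, $1/q\le\eta$ gives
$$|E_c\cap E_{c'}|\le2\Delta N/q\le2\Delta N\eta=w(\{c,c'\})/2.$$
This proves (H1). Condition (H2) follows because $|E_c|=W/2$ and $w$ does not increase when an index is added. ∎

**Lemma 3.7.** *Let $C_0=3000/\tau$. For some choice of the edges, every feasible $\sigma$ has $h(E(\sigma))\le(18+C_0)N$.*

*Proof.* Fix a set $U$ of $2N$ vertices. Call a line *heavy* if $U$ contains more than $AN/|\mathcal L|=W\beta_\ell$ heads over it. The sum of $W\beta_\ell$ over heavy lines is at most $2N$.

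Let $\nu_\ell=0$ on heavy lines. On other lines, let $\nu_\ell(y)$ be the number of heads $(\ell,y,j)$ in $U$, divided by $AN/|\mathcal L|$. This weighting has $\mu\le2/A$. Lemma 3.5 gives a list $J$ with $|J|\le8/\theta$, so $\sum_{c\in J}W\beta_c\le16N$. The list depends only on $U$, not on the random edges.

Call a head of $U$ *residual* if its line is not heavy and its label is not the restriction of a member of $J$. Let $X_U$ count the edges from tails in $U$ to residual heads. By Lemma 3.1(a), every sequence within $U$ has value at most $18N+X_U$.

A point lies on $q^{1-m}|\mathcal L|$ lines. So $ANq^{1-m}\nu^J_u(a)$ residual heads can choose a given tail $(u,a,s,i)$, each with probability $1/(q|\mathcal L|)$. That tail therefore contributes $\Delta A\,\nu_u^J(a)$ edges in expectation. At most $\delta N$ triples $(u,s,i)$ have $u$ exceptional in Lemma 3.5, and $\sum_a\nu_u^J(a)\le1$. Consequently,
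$$\mathbb E X_U\le2N\Delta A\eta+\delta N\Delta A\le3\Delta\theta N.$$

Since $X_U$ is a sum of independent indicators,
$$\Pr[X_U\ge C_0N]\le(3e\Delta\theta)^{C_0N}\le\theta^{C_0N/2}\le q^{-9N}.$$
There are at most $\binom n{2N}\le q^{8N}$ sets $U$, so a union bound completes the proof. ∎

*Proof of Theorem 2.1.* Both $n$ and $B$ are $q^{O(m)}$, whereas $|\mathcal P|\ge q^{m^2/2}$. For $Q=n^{o(\log n)}$, Corollary 3.4 bounds the ratio by $(18+C_0)/\Delta+o(1)$. ∎

### 3.4 Proof of Theorem 2.2

We must bound the ratio by $2^{O(\log^{2/3}(r\Delta))}/\sqrt{r\Delta}$ when $k=n$. We first build a system of conjunctions and then turn it into a hypergraph of small degree.

Let $t$ be the largest integer with $600\,t^64^{t^3}\le r\Delta$. We may assume $t\ge22$, since the theorem is trivial for bounded $r\Delta$ when $C$ is large. Put
$$p=2^{-t^3},\qquad\eta=2^{-t^2}=p^{1/t}.$$
Maximality of $t$ gives $p\le2^{O(t^2)}/\sqrt{r\Delta}$. Fix $q$ so large that Lemma 3.5 applies, $\delta\le p^2$, and $4t^2/q\le p^{2t}$. Again $m$ will grow.

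**The conjunctions.** For each line $\ell$ and each $Y\in\{\pm1\}^{\Sigma_\ell}$ there is a literal $(\ell,Y)$, whose negation is $(\ell,-Y)$. An assignment is a family of odd functions $A_\ell:\{\pm1\}^{\Sigma_\ell}\to\{\pm1\}$. The literal $(\ell,Y)$ is true if $A_\ell(Y)=1$.

To generate a clause, choose a uniform point $u$. Choose $Z\subseteq\mathbb F_q$ by including each value independently with probability $p$. Then generate $3t$ independent **blocks** as follows.

1. Choose a uniform line $\ell\ni u$, and let $P=\{y\in\Sigma_\ell:y(u)\in Z\}$.
2. Choose uniform signs on $P$.
3. Extend these signs to $\Sigma_\ell$ uniformly and independently $3t^2$ times. Each extension $Y$ gives a literal $(\ell,Y)$.

The clause is the conjunction of these $9t^3$ literals. Take a multiset of $M=q^{O(m)}$ clauses that realizes this distribution exactly, with each clause remembering $(u,Z)$. The implied constant depends on $t$ and $q$.

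Each $Y$ is uniform given $\ell$, so each variable has equally many positive and negative occurrences. For $c\in\mathcal P$, let $E_c$ be the set of clauses with $c(u)\in Z$.

**Lemma 3.8.** *The clauses have the following properties.*

*(a) $|E_T|\le2p^{|T|}M$ for all $T\subseteq\mathcal P$ with $|T|\le2t$.*

*(b) For each $c\in\mathcal P$, some assignment satisfies $2^{-3t}pM$ clauses of $E_c$.*

*(c) For each assignment there is $J\subseteq\mathcal P$ with $|J|\le4/\eta$ such that at most $3p^2M/\eta^2$ satisfied clauses lie outside $\bigcup_{c\in J}E_c$.*

*Proof.* (a) The values $c(u)$ for $c\in T$ are distinct except with probability at most $4t^2/q$. When they are distinct, they all lie in $Z$ with probability $p^{|T|}$.

(b) Take $A_\ell(Y)=Y(c|_\ell)$. If $c(u)\in Z$, then $c|_\ell\in P$ in every block. The blocks are then satisfied independently, each with probability $1/2$.

(c) Order each $\Sigma_\ell$ and define, in terms of Fourier coefficients,
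$$\nu_\ell(y)=\sum_{S:\,\min S=y}\widehat A_\ell(S)^2.$$
Since $A_\ell$ is odd, $\widehat A_\ell(\varnothing)=0$ and $\nu_\ell$ is a probability measure. Let $J$ be the list given by Lemma 3.5.

Fix $\ell$ and $P$, and let $\bar A$ be the conditional mean of $A_\ell$ given the signs on $P$. Then $\mathbb E\bar A^2=\sum_{S\subseteq P}\widehat A_\ell(S)^2\le\nu_\ell(P)$. The block is satisfied with probability
$$\mathbb E\Big(\frac{1+\bar A}2\Big)^{3t^2}\le(3/4)^{3t^2}+\Pr[\bar A>1/2]\le\eta+4\nu_\ell(P).$$
Given $(u,Z)$, the whole clause is therefore satisfied with probability at most $(\eta+4\nu_u(Z))^{3t}$.

For a clause outside $\bigcup_{c\in J}E_c$, we have $\nu_u(Z)=\nu_u^J(Z)$. Suppose that $u$ is not exceptional in Lemma 3.5. If $\nu_u^J(Z)\ge2\eta$, then
$$\sum_{a,a'\in Z,\ a\ne a'}\nu^J_u(a)\nu_u^J(a')\ge\nu^J_u(Z)\big(\nu^J_u(Z)-\eta\big)\ge2\eta^2.$$
The left side has expectation at most $p^2$ over $Z$, so this event has probability at most $p^2/(2\eta^2)$. The fraction of clauses counted in (c) is thus at most
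$$\delta+\frac{p^2}{2\eta^2}+(9\eta)^{3t}\le\frac{3p^2}{\eta^2},$$
where we used $(9\eta)^{3t}=9^{3t}p^3\le p^2$. ∎

**The hypergraph.** Set
$$\gamma=p^2,\qquad g=\min\Big\{\lfloor\Delta/2\rfloor,\frac1{64\gamma}\Big\},\qquad\rho=\Big\lceil\frac{10t^3}{\gamma g}\Big\rceil.$$
Replace each clause by $\rho g/\gamma$ copies, and let $M$ denote the new total. Lemma 3.8 still holds. The number $N_x$ of occurrences of each sign of a variable $x$ is now a multiple of $\rho g/\gamma$.

A **round** for $x$ is a partition of its occurrences into groups, each with $g$ positive and $g$ negative occurrences.

**Lemma 3.9.** *Each variable $x$ has $\rho$ rounds with the following property. For any set $S^+$ of $\gamma N_x$ positive occurrences and any set $S^-$ of $\gamma N_x$ negative occurrences, some group meets both sets.*

*Proof.* Write $N=N_x$, fix $S^+$ and $S^-$, and choose the rounds independently and uniformly.

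In one round, place the elements of $S^+$ one at a time. Each enters a group already met with probability at most $\gamma g\le1/64$. So $S^+$ meets fewer than $\gamma N/2$ groups with probability at most $2^{\gamma N}64^{-\gamma N/2}=4^{-\gamma N}$. Otherwise, $S^-$ avoids those groups with probability at most $(1-\gamma g/2)^{\gamma N}$.

One round thus fails with probability at most $2e^{-\gamma^2gN/2}$, and all rounds fail with probability at most $2^\rho e^{-5t^3\gamma N}$. There are at most $(e/\gamma)^{2\gamma N}\le e^{4t^3\gamma N}$ pairs $(S^+,S^-)$. Since $\gamma N\ge\rho$, a union bound finishes the proof. ∎

For every group of every round, create two vertices $v,v'$. Fix one order on all the groups. Discard the clauses that contain a literal and its negation, and remove them from the sets $E_c$. This preserves Lemma 3.8, with $M$ unchanged.

Each remaining clause becomes an edge. The edge starts with a private vertex. It then visits, in the fixed order, each group containing one of its occurrences. It lists $(v,v')$ there if the occurrence is positive and $(v',v)$ if it is negative.

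Every vertex lies in at most $2g\le\Delta$ edges. Every edge has size at most
$$1+18t^3\rho\le\frac{200t^6}{\gamma g}\le\max\Big\{\frac{600\,t^64^{t^3}}\Delta,\ 12800\,t^6\Big\}\le r.$$
The last step uses the choice of $t$, the bound $t^3\le\frac12\log(r\Delta)$, and the hypothesis on $r$. Let $k=n$.

**Observation 3.10.** *The clauses satisfied by any assignment are all induced by one sequence. Conversely, for each sequence $\sigma$, some assignment satisfies all but $9t^3p^2M$ clauses of $E(\sigma)$.*

*Proof.* For the first claim, list the private vertices and then the groups in order. Orient each pair according to the value of its variable.

For the second, $E(\sigma)$ cannot use both orientations of a pair. By Lemma 3.9, each variable $x$ has a sign with fewer than $\gamma N_x$ occurrences in $E(\sigma)$. Set $x$ to satisfy the opposite sign. At most $\gamma\sum_xN_x\le9t^3\gamma M$ clauses of $E(\sigma)$ are then unsatisfied. ∎

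*Proof of Theorem 2.2.* Apply Section 3.1 with $\mathcal C=\mathcal P$, $W=4pM$, and $\beta_c=\beta=\lambda^tp^{1-1/t}$. Note that $\beta=2^{22t^2-t^3}\le1$. For $|T|=s\le2t$, we have $\binom s2\le ts$, and so
$$w(T)\ge4Mp^{1+s-s/t}.$$
This is always at least $4Mp^{s+1}$, and it is at least $4Mp^s$ when $s>t$. Lemma 3.8(a) therefore gives (H2) and (H1).

By Lemma 3.8(b) and Observation 3.10, we may take $K=2^{-3t}pM$. By Lemma 3.8(c), Observation 3.10 and Lemma 3.1(a), every sequence has value under $h$ at most
$$b=\frac4\eta W\beta+\frac{3p^2M}{\eta^2}+9t^3p^2M=2^{O(t^2)}p^2M.$$

Finally, $n=q^{O(m)}$ and $B$ does not depend on $m$. For $Q=n^{o(\log n)}$, Corollary 3.4 bounds the ratio by
$$2^{O(t^2)}p+o(1)\le\frac{2^{O(\log^{2/3}(r\Delta))}}{\sqrt{r\Delta}}.\qquad∎$$

### 3.5 Proof of Theorem 2.3

We must achieve the ratio $1/(40\Delta+10\sqrt{r\Delta})$ with polynomially many queries. By reversing all edges if necessary, assume $d_{\rm in}\le\Delta$. Subtract $h(\varnothing)$ from $h$, and discard the edges of size greater than $k$.

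Call a vertex of an edge *late* if the edge counts toward its in-degree. At least half the vertices of any edge are late. Thus every feasible $\sigma$ satisfies
$$\sum_{e\in E(\sigma)}|e|\le2\Delta k.\tag{4}$$
Say that $e'\ne e$ **blocks** $e$ if a late vertex of $e'$ lies in $e$. Each edge is blocked by at most $r\Delta$ edges.

**Observation 3.11.** *If no edge of $S$ blocks another, then some ordering of the vertices used by $S$ induces all of $S$.*

*Proof.* A late vertex of an edge of $S$ belongs to no other edge of $S$. List all the other vertices first, and then the late vertices of each edge in order. ∎

*Proof of Theorem 2.3.* Call an edge set feasible if it is contained in $E(\sigma)$ for some feasible $\sigma$. Let $\Pi$ be the convex hull of the indicator vectors of these sets. Let $F(x)$ be the expected value of $h$ on a set containing each edge $e$ independently with probability $x_e$.

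Given linear optimization over $\Pi$, the continuous greedy algorithm uses polynomially many queries to find $x\in\Pi$ with $\mathbb EF(x)\ge\mathrm{OPT}/2$ (Vondrák, 2008; Călinescu et al., 2011). Linear optimization over $\Pi$ needs no queries, so we do it by exhaustive search. We split the edges into three classes, form one candidate for each, and return the best candidate.

*Edges with $x_e\ge1/\sqrt{r\Delta}$.* Call this class $E_1$. Write $x$ as a convex combination of feasible sets and sample one of them. Each edge of $E_1$ appears with probability at least $1/\sqrt{r\Delta}$. By submodularity, the expected value is at least $h(E_1)/\sqrt{r\Delta}$.

*Other edges with $|e|>k/2$.* Let $x'$ be the restriction of $x$ to this class. By (4), its coordinates sum to at most $4\Delta$. The best single edge therefore has value at least $F(x')/(4\Delta)$.

*The remaining edges.* Let $x''$ be the restriction of $x$ to this class, and let $\alpha=1/(2\sqrt{r\Delta}+8\Delta)$. Sample a set $R$ by including each $e$ independently with probability $\alpha x''_e$. Keep $e\in R$ if no edge of $R$ blocks it and the other edges of $R$ have total size at most $k/2$. The kept set $I$ is feasible by Observation 3.11. Given $e\in R$, the union bound and Markov's inequality show that $e$ is discarded with probability at most $\alpha\sqrt{r\Delta}+4\alpha\Delta=1/2$.

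We now use the contention resolution argument of Chekuri et al. (2014). Order the edges, and let $R_{<e}$ be the part of $R$ before $e$. Submodularity gives
$$h(I)\ge\sum_e\mathbf 1[e\in I]\,\big(h(R_{<e}\cup\{e\})-h(R_{<e})\big).$$
Given $e\in R$, both factors in its term are non-increasing functions of $R$. Harris's inequality yields $\mathbb Eh(I)\ge F(\alpha x'')/2$. This is at least $\alpha F(x'')/2$, because $F$ is concave along non-negative directions.

By subadditivity, $F(x)\le h(E_1)+F(x')+F(x'')$. So $F(x)$ is at most the expected value of the best candidate multiplied by
$$\sqrt{r\Delta}+4\Delta+2/\alpha=5\sqrt{r\Delta}+20\Delta.$$
This proves the first claim. When $k=n$, omit the second class and the size test, and take $\alpha=1/(2\sqrt{r\Delta})$. The multiplier becomes $5\sqrt{r\Delta}$, which proves the second claim. ∎

## 4 Conclusion

With polynomially many value queries, the best approximation factor for submodular sequences is $\Theta(\Delta)$ when $2\le r\le\Delta$. For all $r,\Delta\ge2$, it is $\Delta+\sqrt{r\Delta}$ up to a subpolynomial factor. Sequence-Greedy is thus optimal up to a constant, while any proof that the full factor $r\Delta$ is necessary for large $r$ must restrict computation. We leave open whether the subpolynomial gap can be closed, and whether the lower bounds extend to exponentially many queries.
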